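\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Proc}{\mathtt{Proc}}
\newcommand{\N}{\mathtt{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\take}{\mathtt{take}}

\title{Counter Simulations with Bounded Diameter:\\ a dichotomy for monotone guards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher order quantifier elimination turns a round-based distributed algorithm into a counter system, but does not guarantee that this system can be analyzed. We consider finite-state processes with a finite global control and monotone Presburger guards, the guards produced by message loss. Call a guard \emph{narrow} if its number of minimal satisfying vectors is bounded independently of its parameters. The basic example is `at least $\ell$ processes are in state $q$'. We prove that a system with narrow guards has a diameter bound that depends neither on the number of processes nor on the values of the thresholds. Its reachability relation, and the weakest condition on the parameters under which it is safe, are therefore computable Presburger formulae. Conversely, every monotone Presburger guard that is not narrow makes safety undecidable, given nonemptiness tests and Presburger initial conditions. For the basic guards the worst-case diameter is doubly exponential, and safety with quantifier-free linear initial and error conditions is EXPSPACE-complete.
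\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies the fixpoint problem that remains after a distributed algorithm has been translated into a counter system.

Ghilardi and Pagani~\cite{GP17,GP21} verify fault-tolerant algorithms in four steps. They write a specification in higher order logic, add counters for definable sets, eliminate the higher order variables, and pass the result to a model checker. Their elimination theorem makes the third step optimal. The fourth step comes with no guarantee: the set of reachable states is defined by a fixpoint, and their procedure does not eliminate fixpoints. Nevertheless, the model checker solved each problem in their table of experiments in under a second.

Stoilkovska, Konnov, Widder and Zuleger~\cite{SKWZ} met the same gap between theory and experiment. They proved that reachability is undecidable for synchronous threshold automata, yet found that their benchmarks have a \emph{bounded diameter}: whatever is reachable is reachable in a number of rounds independent of the parameters. The observed diameters range from 1 to 8~\cite{survey}. They prove that a bound exists when every guard changes its truth value at most once and the only cycles of a process are self-loops. The asynchronous bound of~\cite{KVW} also rests on guards that change at most once. This assumption fails when processes can vote again and again, so that quorums form and dissolve.

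We find a different reason for bounded diameter, which places no restriction on cycles or on how often a guard changes. Among monotone guards, we identify exactly those to which it applies.

\subsection{The results}

Our systems consist of any number of finite-state processes, moving in rounds under a finite global control. If messages can be lost, the presence of more senders never disables a move, so the guards are monotone in the counters. We call such a guard \emph{narrow} if the number of minimal vectors satisfying it stays bounded as its parameters vary. Narrow guards cover, in particular, algorithms whose processes broadcast their local state and act on receiving prescribed numbers of identical messages.

\begin{enumerate}
\item \emph{Systems with narrow guards have bounded diameter}, uniformly in the number of processes and in all thresholds (Theorems~\ref{thm:main} and~\ref{thm:diam}). So the fixpoint can be eliminated. Safety, and LTL over the control and emptiness tests, are decidable, and the weakest condition on the parameters ensuring them is computable (Corollary~\ref{cor:decide}).
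\item \emph{No other monotone guard can be admitted} (Theorem~\ref{thm:main}). Any monotone Presburger guard that is not narrow gives undecidable safety, when combined with nonemptiness tests and Presburger initial conditions. One can decide which case holds.
\item For guards of the form `at least $\ell$ processes are in state $q$', the diameter and the smallest counterexample are \emph{doubly exponential} in the worst case. Safety with quantifier-free linear initial and error conditions is \emph{EXPSPACE-complete} (Theorem~\ref{thm:complexity}).
\end{enumerate}

The main difficulty is the uniformity in the first item. Thresholds such as $1$, $t+1$ and $\N-t$ can have unrelated orders of magnitude, and a few large quorums can leave almost no room for the small ones. We use flow duality to express executability of a sequence of rounds by linear inequalities. We then show that, whatever the thresholds, there is a bounded range beyond which the coefficients of these inequalities can be ignored.

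Section~\ref{sec:spec} defines the specifications. Section~\ref{sec:diam} proves the dichotomy and its consequences. Section~\ref{sec:example} revisits the One-Third algorithm, and Section~\ref{sec:complexity} gives the complexity bounds. Section~\ref{sec:conclusions} discusses limitations and related work.

\section{System Specifications with Monotone Guards}\label{sec:spec}

We work in the signature of~\cite[Section 3.1]{GP17}. The sort $\Proc$ is finite, of cardinality $\N\geq1$. A tuple $p$ of \emph{parameters}, which includes $\N$, ranges over $\Nat$ and is constant along runs. A state consists of an array $V:\Proc\to Q$, where $Q$ is a set of $n$ \emph{local states}, and of a \emph{control} variable $c$ ranging over a finite set $C$. The control can hold the position within a phase, the state of a coordinator, or a monitor. The counters are
\[
z_q=\sharp\{i\mid V(i)=q\}\qquad(q\in Q).
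\]
We write $z(U)$ for $\sum_{q\in U}z_q$. Vectors are ordered componentwise, and $\|\cdot\|$ is the maximum norm.

\begin{definition}
A \emph{guard} is a Presburger formula $g(u,y)$ over $\Nat$, with $y=(y_1,\dots,y_r)$ and $r\geq1$, such that $g(u,y)$ and $y\leq y'$ imply $g(u,y')$. The \emph{quorums} of $g$ at $u$ are the minimal $y$ satisfying $g(u,y)$. The guard is \emph{narrow} if the number of its quorums is bounded independently of $u$, and \emph{wide} otherwise.
\end{definition}

For each $u$ there are finitely many quorums, by Dickson's lemma. The guards $y\geq u$ and $y_1+y_2\geq5$ are narrow, and so is every positive Boolean combination of narrow guards. The guard $y_1+y_2\geq u$ has $u+1$ quorums and is wide.

\begin{definition}
Let $\cG$ be a set of guards. An \emph{instance} of $g\in\cG$ is obtained by substituting parameters for $u$ and distinct counters for $y$. A \emph{rule} is a tuple $(c_0,\gamma,E,c_1)$, where $c_0,c_1\in C$, $E\subseteq Q\times Q$, and the \emph{condition} $\gamma$ is $\top$ or a positive Boolean combination of instances. It denotes the transition
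\[
c=c_0\ \wedge\ c'=c_1\ \wedge\ \gamma(p,z)\ \wedge\ \forall i\;E(V(i),V'(i)).
\]
A \emph{$\cG$-specification} is a finite set of rules together with an initial Presburger formula $\iota(p,c,z)$.
\end{definition}

Resilience conditions are part of $\iota$. A threshold such as $1$ or $\lfloor2\N/3\rfloor+1$ can be treated as a parameter whose value is fixed by $\iota$.

Message loss leads to specifications of this form. As in~\cite[Section 4]{GP17}, let each process receive a vector $R(i)\leq z$ of messages, and let it move from $q$ to $q'$ when $\phi_{q,q'}(p,R(i))$ holds. Eliminating the array $R$ leaves the formula $\exists r\leq z\;\phi_{q,q'}(p,r)$, which is monotone in $z$. Now take one rule for each set $E$ of moves, with the conjunction of these formulae over $E$ as its condition.

The counter simulation of a specification has as \emph{configurations} the triples $(p,c,z)$ with $z(Q)=\N$. Write $z\to_Ez'$ if there are natural numbers $f_{qq'}$, vanishing outside $E$, with $z_q=\sum_{q'}f_{qq'}$ and $z'_{q'}=\sum_qf_{qq'}$. A rule $(c_0,\gamma,E,c_1)$ gives a step from $(p,c_0,z)$ to $(p,c_1,z')$ when $\gamma(p,z)$ holds and $z\to_Ez'$. The steps are described by a Presburger formula $\tau$. Two arrays with the same counters differ by a permutation of $\Proc$, so this simulation is a bisimulation. From now on we work with it alone.

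The \emph{diameter} is the least $D$ such that, whenever one configuration can reach another, it can do so in at most $D$ steps. It is \emph{bounded} if such a $D$ exists. All parameter values and all configurations count here, not just the initial ones. The \emph{safety problem} asks, given a specification and a Presburger \emph{error formula}, whether no configuration satisfying the error formula is reachable from an initial one.

\section{Diameters and Fixpoint Elimination}\label{sec:diam}

\begin{theorem}\label{thm:main}
Let $\cG$ be a finite set of guards containing $y\geq1$. The following are equivalent:
\begin{description}
\item[\rm(i)] every guard in $\cG$ is narrow;
\item[\rm(ii)] every $\cG$-specification has bounded diameter;
\item[\rm(iii)] every $\cG$-specification has a Presburger definable reachability relation;
\item[\rm(iv)] whenever a $\cG$-specification is safe, some Presburger inductive invariant proves it;
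\item[\rm(v)] the safety problem for $\cG$-specifications is decidable.
\end{description}
Moreover, it is decidable whether a guard is narrow.
\end{theorem}

The positive half reduces to a special case. In a \emph{threshold specification}, all conditions are built from atoms $z_q\geq\ell_i$, where $\ell_1,\dots,\ell_k$ are parameters, called \emph{thresholds}.

\begin{theorem}\label{thm:diam}
A threshold specification of size $s\geq2$, with $n$ local states and $k$ thresholds, has diameter at most $s^{2^{O((n+k)^3)}}$.
\end{theorem}

\subsection{Runs and cuts}\label{sub:cuts}

We first put a threshold specification into \emph{normal form}, in which every rule is a \emph{move} $(c_0,\top,E,c_1)$ or a \emph{test} $(c_0,z_q\geq\ell_i,\mathrm{id},c_1)$. To do so, evaluate each condition atom by atom, with conjunctions in series and disjunctions in parallel, and then perform the move. This adds linearly many control values and preserves reachability between the original configurations. Each original step becomes at least one step, so it suffices to bound the diameter of the normal form.

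A \emph{word} is a sequence $w=\rho_1\cdots\rho_T$ of rules in which each rule starts at the control value where the previous one ends. Let $E_t$ be the relation of $\rho_t$. Given values of the thresholds, $w$ \emph{leads from $x$ to $x'$} if its rules can be executed in order, starting with counters $x$ and ending with counters $x'$.

A \emph{cut} of $w$ from $U_0$ to $U_T$ is a sequence $U_0,\dots,U_T$ of subsets of $Q$ with $E_t(U_{t-1})\subseteq U_t$ for all $t$. Its \emph{load} is the vector $a\in\Nat^k$, where $a_i$ counts the positions $t$ at which $\rho_t$ is a test $z_q\geq\ell_i$ with $q\in U_t\setminus U_{t-1}$. Thus $\|a\|\leq T$. A cut of a concatenation consists of cuts of the two factors meeting in a common set, and their loads add up.

A process that enters a cut can never leave it. Hence the tests counted in the load concern pairwise disjoint sets of processes, none of which started in $U_0$ and all of which end in $U_T$. This is the only obstruction to executing a word.

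\begin{lemma}\label{lem:cut}
Let $x,x'\in\Nat^Q$ with $x(Q)=x'(Q)$. A word leads from $x$ to $x'$ if and only if each of its cuts satisfies
\begin{equation}\label{eq:cut}
a\cdot\ell\ \leq\ x'(U_T)-x(U_0),
\end{equation}
where $a$ is the load of the cut.
\end{lemma}

\begin{proof}
We use Hoffman's theorem~\cite{Hoffman} in the following form. Take a finite digraph with nonnegative integer lower bounds on the arcs, no upper bounds, and integer demands on the nodes summing to zero. There is an integer flow respecting the lower bounds, with net inflow at each node equal to its demand, if and only if the following holds: for each node set $X$ that no arc leaves, the sum of the lower bounds on arcs entering $X$ is at most the total demand of $X$.

Take nodes $(q,t)$ for $q\in Q$ and $0\leq t\leq T$, and an arc from $(q,t-1)$ to $(q',t)$ for each $(q,q')\in E_t$. If $\rho_t$ tests $z_q\geq\ell_i$, the arc from $(q,t-1)$ to $(q,t)$ has lower bound $\ell_i$. All other lower bounds are $0$. Put demand $-x_q$ on $(q,0)$ and demand $x'_q$ on $(q,T)$, adding the two if $T=0$. The integer flows are exactly the executions of the word from $x$ to $x'$. The node sets that no arc leaves are exactly the cuts, and Hoffman's inequality for a cut is~\eqref{eq:cut}.
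\end{proof}

\subsection{Shortening a run}

Fix the values of the parameters and the endpoints $x,x'$ of a run. A test with threshold $0$ can be regarded as a move. After discarding such thresholds, renumbering, and adding an unused threshold if none is left, we may assume $k\geq1$ and
\[
\ell_1\geq\ell_2\geq\dots\geq\ell_k>0.
\]
Put
\[
d=k+2n,\qquad e=4^{n+1}dk^2+2,\qquad H_0=\max(d,|C|).
\]
These numbers do not depend on the magnitudes of $\ell,x,x'$. For an integer $H$, define the \emph{caps} $K_i=H^{3di}$ and the \emph{truncation} $\widehat a$ of $a\in\Nat^k$ by $\widehat a_i=\min(a_i,K_i)$. The next lemma chooses $H$ so that truncation does not affect~\eqref{eq:cut}, even for loads far above the caps.

\begin{lemma}\label{lem:trunc}
There is an integer $H$ with $H_0\leq H\leq H_0^{e^{kd}}$ such that, for all $U,U'\subseteq Q$ and all $a\in\Nat^k$ with $\|a\|\leq H^{e-1}$,
\[
\widehat a\cdot\ell\leq x'(U')-x(U)\quad\Longrightarrow\quad a\cdot\ell\leq x'(U')-x(U).
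\]
\end{lemma}

\begin{proof}
Let $\pi=(\ell,x,x')\in\Int^d$. For $1\leq i\leq k$, put
\[
X_i(H)=\{f\in\Int^d\mid\ \|f\|\leq H,\ \ |f\cdot\pi|\leq H\ell_i\}.
\]
These sets grow with $H$. The sum over $i$ of the dimensions of their rational spans is therefore nondecreasing in $H$, and it lies between $0$ and $kd$. So, for some $H=H_0^{e^j}$ with $0\leq j\leq kd$,
\begin{equation}\label{eq:stable}
\operatorname{span}X_i(H^e)=\operatorname{span}X_i(H)\qquad\text{for all }i.
\end{equation}
Fix this $H$. We claim that
\begin{equation}\label{eq:cramer}
|f\cdot\pi|\leq H^{2d}\,\|f\|\,\ell_i\qquad\text{for all }f\in X_i(H^e).
\end{equation}
By~\eqref{eq:stable}, $f=\sum_{h=1}^m\lambda_hf_h$ with linearly independent $f_1,\dots,f_m\in X_i(H)$ and $m\leq d$. Choose $m$ coordinates on which these vectors are still independent. The corresponding determinant is a nonzero integer, so Cramer's rule gives $|\lambda_h|\leq d!\,H^{d-1}\|f\|$. Hence $|f\cdot\pi|\leq d\cdot d!\,H^d\|f\|\ell_i$. Since $d\cdot d!\leq d^d\leq H^d$, this proves~\eqref{eq:cramer}.

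Suppose now that $\|a\|\leq H^{e-1}$ and
\[
\widehat a\cdot\ell\ \leq\ x'(U')-x(U)\ <\ a\cdot\ell .
\]
Then $a\neq\widehat a$. Let $i$ be the least index with $a_i>K_i$. Let $f\in\Int^d$ be the coefficient vector of the linear form
\[
f\cdot\pi=x'(U')-x(U)-\sum_{j<i}a_j\ell_j .
\]
By the choice of $i$, we have $\|f\|\leq H^{3d(i-1)}\leq H^e$. The two assumed inequalities give
\[
K_i\ell_i\ \leq\ f\cdot\pi\ <\ \sum_{j\geq i}a_j\ell_j\ \leq\ kH^{e-1}\ell_i\ \leq\ H^e\ell_i .
\]
So $f\in X_i(H^e)$. But then~\eqref{eq:cramer} yields $f\cdot\pi\leq H^{2d+3d(i-1)}\ell_i<K_i\ell_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
Suppose that $(p,c_0,x)$ reaches $(p,c_1,x')$, and take $H$ from Lemma~\ref{lem:trunc}. Call a word from $c_0$ to $c_1$ \emph{almost feasible} if each of its cuts satisfies~\eqref{eq:cut} with $\widehat a$ in place of $a$. By Lemma~\ref{lem:cut} such a word exists. Let $w$ be a shortest one, of length $T$.

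The \emph{profile} of a prefix of $w$ assigns to each pair $(U,U')$ the maximum of $\widehat a\cdot\ell$ over the cuts of that prefix from $U$ to $U'$, or $-\infty$ if there is no such cut. We claim that no two distinct prefixes have both the same final control value and the same profile.

Otherwise $w=w_1w_2w_3$ with $w_2$ nonempty, where $w_1$ and $w_1w_2$ agree in both respects. Then $w_1w_3$ is a word from $c_0$ to $c_1$. Consider any of its cuts. It consists of a cut of $w_1$ from $U$ to $U'$, with load $a$, and a cut of $w_3$ from $U'$ to $U''$, with load $b$. Since the profiles agree, $w_1w_2$ has a cut from $U$ to $U'$ whose load $a'$ satisfies $\widehat{a'}\cdot\ell\geq\widehat a\cdot\ell$. Since $w$ is almost feasible,
\[
\widehat{a'+b}\cdot\ell\ \leq\ x'(U'')-x(U).
\]
The vector $\widehat{a'}+\widehat b$ has the same truncation as $a'+b$, and its norm is at most $2K_k\leq H^{e-1}$. Lemma~\ref{lem:trunc} applies to it and gives the last inequality in
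\[
\widehat{a+b}\cdot\ell\ \leq\ (\widehat a+\widehat b)\cdot\ell\ \leq\ (\widehat{a'}+\widehat b)\cdot\ell\ \leq\ x'(U'')-x(U).
\]
So $w_1w_3$ is almost feasible, contrary to the choice of $w$. This proves the claim.

A profile has $4^n$ entries. Each takes at most $1+\prod_i(K_i+1)\leq H^{4dk^2}$ values. Hence
\[
T<|C|\cdot H^{4^{n+1}dk^2}\leq H^{e-1}.
\]
All loads of $w$ have norm at most $T$. By Lemma~\ref{lem:trunc}, every cut of $w$ therefore satisfies~\eqref{eq:cut} itself. By Lemma~\ref{lem:cut}, $w$ leads from $x$ to $x'$. Finally $T\leq H_0^{e^{kd+1}}$, where $H_0=O(s)$ and $e^{kd+1}=2^{O((n+k)^3)}$.
\end{proof}

\subsection{Wide guards}

The quorums of a wide guard contain arbitrarily long arithmetic progressions. We shall use their terms as the values of a counter.

\begin{lemma}\label{lem:progression}
If $g$ is wide, there is a nonzero $v\in\Int^r$ with the following property. For every $L$ there are $u$ and $y$ such that $y,y+v,\dots,y+Lv$ are all quorums of $g$ at $u$. It is decidable whether $g$ is wide.
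\end{lemma}

\begin{proof}
The set of pairs $(u,y)$ such that $y$ is a quorum at $u$ is Presburger definable. By~\cite{GS}, it is effectively a finite union of linear sets $b_0+\Nat b_1+\dots+\Nat b_m$.

Suppose that, for one of these sets, an integer combination of $b_1,\dots,b_m$ equals $(0,v)$ with $v\neq0$. Write this combination as $\sum_h(\mu_h-\lambda_h)b_h$ with $\mu_h,\lambda_h\in\Nat$. The points
\[
b_0+\sum_h\big((L-j)\lambda_h+j\mu_h\big)b_h\qquad(0\leq j\leq L)
\]
share their $u$-part, and their $y$-parts form the required progression. In particular, $g$ is wide. If there is no such combination, each linear set has at most one point for each $u$, and $g$ is narrow. Linear algebra decides between the two cases.
\end{proof}

\begin{lemma}\label{lem:undec}
If $g$ is wide, safety is undecidable for $\{g,\ y\geq1\}$-specifications.
\end{lemma}

\begin{proof}
We simulate a two-counter machine~\cite{Minsky}, keeping its program counter in the control. Take $v$ from Lemma~\ref{lem:progression} and write $v=v^+-v^-$, where $v^+,v^-\geq0$ have disjoint supports. Distinct quorums are incomparable, so $v^+\neq0$.

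The initial formula asserts that there are $L\geq1$ and $y$ such that $y+jv$ is a quorum at $u$ for all $0\leq j\leq L$, and that the processes are distributed as described next. This is a Presburger formula, because $v$ is constant.

A \emph{cell} is an $r$-tuple of distinct local states, and different cells use different states. A cell \emph{holds} $j$ if its counters are $y+jv$. Two fixed cells hold $0$ and $1$. A machine counter with value $j$ is represented by cells $A$ and $B$ holding $j$ and $L-j$; initially $j=0$. There are also $\sum_h|v_h|$ \emph{spare} states, containing one process each. In the rules below, processes that are not mentioned stay where they are.

\emph{Comparisons.} Suppose that two cells hold $j$ and $j'$. Apply $g$ to the tuple whose $h$-th counter comes from the first cell if $v_h>0$, and from the second otherwise. This tuple has value
\[
(y+j'v)+(j-j')v^+ .
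\]
If $j\geq j'$, it satisfies $g$ by monotonicity. If $j<j'$, it lies strictly below a quorum and does not satisfy $g$. Using the fixed cells, we can thus test whether a cell holds $0$, and whether it holds at least $1$.

\emph{Increments.} First test that $B$ holds at least $1$, so that $j<L$. Then perform three rounds.
\begin{enumerate}
\item Empty the spare states, adding $v^+$ processes to $A$ and $v^-$ processes to $B$.
\item Assign $v^-_h$ of the spare states to the $h$-th state of $A$, and $v^+_h$ of them to the $h$-th state of $B$. Each process in $A$ or $B$ may stay, or move to any spare state assigned to its current state.
\item Test that every spare state is nonempty, and that $g$ holds on $A$ and on $B$.
\end{enumerate}
If the spare states are nonempty, the counters of $A$ are at most $y+(j+1)v$, and those of $B$ are at most $y+(L-j-1)v$. Both vectors are quorums, so the tests of $g$ force equality. Each spare state then contains exactly one process again. Conversely, this outcome is always attainable. Decrements exchange the roles of $A$ and $B$.

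Every completed instruction is therefore simulated exactly, and every computation with counters at most $L$ can be simulated. Since $L$ can be arbitrarily large, the halting control value is reachable if and only if the machine halts.
\end{proof}

\subsection{The dichotomy and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). If $g$ never has more than $b$ quorums, replace each instance $g(u,z_{q_1},\dots,z_{q_r})$ by
\[
\bigvee_{j=1}^b\ \bigwedge_{h=1}^r z_{q_h}\geq\ell_{j,h},
\]
with fresh parameters $\ell_{j,h}$. This yields a single threshold specification. For each value of the original parameters, we recover the original steps by letting the fresh parameters list the quorums. We repeat quorums if there are fewer than $b$, and use the value $\N+1$ if there are none. Now apply Theorem~\ref{thm:diam}.

(ii)$\Rightarrow$(iii). Reachability in at most $D$ steps is expressed by a Presburger formula $\tau^{\leq D}$.

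(iii)$\Rightarrow$(iv). Take the set of reachable configurations as the invariant.

(iv)$\Rightarrow$(v). Search in parallel for a counterexample and for a Presburger inductive invariant excluding the error.

(v)$\Rightarrow$(i) is Lemma~\ref{lem:undec}. The last assertion is part of Lemma~\ref{lem:progression}.
\end{proof}

\begin{corollary}\label{cor:decide}
Given a specification with narrow guards, one can compute Presburger formulae defining:
\begin{description}
\item[\rm(a)] its reachability relation;
\item[\rm(b)] the parameter values for which it is safe for a given error formula;
\item[\rm(c)] the parameter values for which all its infinite runs satisfy a given LTL formula with atoms of the forms $c=c_0$ and $z_q=0$.
\end{description}
\end{corollary}

\begin{proof}
Test the validity of $\tau^{\leq j+1}\to\tau^{\leq j}$ for $j=0,1,\dots$. By Theorem~\ref{thm:main} this eventually succeeds, and then $\tau^{\leq j}$ defines reachability. This gives (a) and (b).

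For (c), put a B\"uchi automaton for the negated formula into the control. Enforce $z_q\neq0$ by the guard $z_q\geq1$, and enforce $z_q=0$ by deleting from $E$ the pairs that start at $q$. The guards remain narrow. For fixed parameters there are finitely many configurations. So a violation exists exactly when some reachable accepting configuration reaches itself in a positive number of steps, which is expressible by (a).
\end{proof}

In particular, exact forward and backward symbolic reachability both terminate. For threshold specifications we can also say what the weakest condition looks like. It is built from pigeonhole inequalities, each saying that certain quorums cannot be pairwise disjoint.

\begin{corollary}\label{cor:pigeon}
Consider a threshold specification whose parameters $\N,\ell_1,\dots,\ell_k$ are arbitrary positive integers. Suppose that initially $c=c_0$ and the processes are distributed arbitrarily over a set $Q_0$, and that the error formula is $c=c_1$. Then the parameter values for which it is safe are defined by a computable positive Boolean combination of inequalities
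\[
a_1\ell_1+\dots+a_k\ell_k>\N\qquad(a_i\in\Nat).
\]
\end{corollary}

\begin{proof}
Pass to the normal form and fix $q_0\in Q$. Add a move $\{q_0\}\times Q_0$ from a fresh control value to $c_0$, and a move $Q\times\{q_0\}$ from $c_1$ to a second fresh control value. Let $D$ be the diameter of the result, and let $x$ place all $\N$ processes in $q_0$. The specification is unsafe exactly when some word of length at most $D$ between the fresh control values leads from $x$ to $x$.

By Lemma~\ref{lem:cut}, this is a finite disjunction of conjunctions of inequalities $a\cdot\ell\leq\beta$ with $\beta\in\{\N,0,-\N\}$. Since the parameters are positive, each inequality with $\beta\neq\N$ is identically true or identically false. Negating the formula gives the claim.
\end{proof}

Finally, our argument combines with that of~\cite{SKWZ}. A set $U\subseteq Q$ is a \emph{trap} if $E(U)\subseteq U$ for every rule.

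\begin{corollary}\label{cor:trap}
The diameter remains bounded if conditions may contain, besides narrow guards, atoms $z(U)\geq\ell$ and $z(U)<\ell$ for traps $U$ and parameters $\ell$.
\end{corollary}

\begin{proof}
For a trap $U$, the quantity $z(U)$ never decreases. If there are $m$ such atoms, a run splits into at most $m+1$ segments, joined by single steps, on each of which these atoms have constant truth values. Substituting these values gives one of finitely many specifications with narrow guards, in which we shorten the segment. Its endpoints are unchanged and each $z(U)$ is still nondecreasing. So the atoms keep their truth values along the new segment.
\end{proof}

\section{An Example}\label{sec:example}

We follow the four steps of~\cite{GP17} on the binary One-Third algorithm~\cite{CBS}, leaving its threshold $\ell$ free. We assume only that $\ell\geq3$ and $\N/2<\ell\leq\N$. The usual choice is $\ell=\lfloor2\N/3\rfloor+1$.

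\medskip\noindent\textbf{Step (1):} \emph{the specification.} Each process holds a value $V(i)\in\{0,1\}$ and an accepted value $A(i)$, initially undefined. In each round it receives $r_0\leq z_0$ zeros and $r_1\leq z_1$ ones. If $r_0+r_1\geq\ell$, it adopts the more frequent value, choosing $0$ on a tie. If $r_v\geq\ell$, it accepts $v$.

\medskip\noindent\textbf{Step (2):} \emph{the counters.} The array $A$ is never read. We therefore count only the values of $V$, and keep the pairs $(V,A)$ of two observed processes in the control. Violations of agreement and of irrevocability involve at most two processes, so a monitor in the control detects them exactly. Removing the observed processes from the counters lowers the thresholds by at most $2$; below, $z_0$ and $z_1$ still include them.

\medskip\noindent\textbf{Step (3):} \emph{the guards.} Eliminating $r_0$ and $r_1$, and using $z_0+z_1=\N$, gives the following moves.
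\begin{center}
\begin{tabular}{|l|l|}\hline
\textbf{Move}&\textbf{Guard}\\\hline
keep $V$ and $A$&$\top$\\
adopt and accept $v$&$z_v\geq\ell$\\
adopt $0$, keep $A$&$z_0\geq\lceil\ell/2\rceil\ \wedge\ z_1\geq1$\\
adopt $1$, keep $A$&$z_1\geq\lfloor\ell/2\rfloor+1\ \wedge\ z_0\geq1$\\\hline
\end{tabular}
\end{center}
The last two guards are clearly necessary. To see that they suffice for adopting $v$, take $r_v=\min(z_v,\ell-1)$ and $r_{1-v}=\ell-r_v$. For the usual $\ell$, the nontrivial guards are the formulae $p_0,\dots,p_3$ of~\cite{GP17}. All of them are narrow. Notice that the test $r_0+r_1\geq\ell$ in the code is wide: what matters is the guard left after elimination.

\medskip\noindent\textbf{Step (4):} \emph{the fixpoint.} Processes can switch values arbitrarily often, and neither local state is a trap. Theorem~\ref{thm:main} nevertheless guarantees a bounded diameter, and Corollary~\ref{cor:decide} computes the weakest condition for agreement. It is equivalent to the pigeonhole inequality
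\[
\ell+\lceil\ell/2\rceil>\N,
\]
that is, to the familiar $\ell>2\N/3$. This is easy to confirm by hand. If the inequality holds and $z_v\geq\ell$, no process can adopt or accept $1-v$, then or later. If it fails, start with $z_1=\ell$. One process accepts $1$ while all the others adopt $0$, and in the next round another process accepts $0$.

\section{Complexity}\label{sec:complexity}

The doubly exponential bound of Theorem~\ref{thm:diam} cannot be replaced by a singly exponential one.

\begin{theorem}\label{thm:complexity}
Consider threshold specifications whose initial and error formulae are Boolean combinations of linear inequalities and of atoms $c=c_0$.
\begin{description}
\item[\rm(a)] An unsafe specification of size $s$ has a counterexample with at most $2^{2^{s^{O(1)}}}$ processes and rounds.
\item[\rm(b)] For each $h\geq1$ there is an unsafe specification of size polynomial in $h$ all of whose counterexamples have at least $2^{2^{h-1}}$ processes and at least $2^{2^{h-1}}$ rounds.
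\item[\rm(c)] The safety problem is EXPSPACE-complete.
\end{description}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} If the specification is unsafe, Theorem~\ref{thm:diam} gives a counterexample whose word $w$, in the normal form, has doubly exponential length. By Lemma~\ref{lem:cut}, the triples $(p,x,x')$ for which $w$ leads from $x$ to $x'$ are the solutions of a system of linear inequalities with coefficients at most doubly exponential. Add the constraints $x(Q)=x'(Q)=\N\geq1$ and nonnegativity. Add also the literals of the initial and error formulae that hold in the given counterexample.

A solvable system of linear inequalities in $m$ integer variables, with integer coefficients bounded by $B\geq2$ in absolute value, has a solution of norm $(mB)^{O(m)}$, however many inequalities it contains~\cite[Theorem 17.1]{Schrijver}. Here $m=O(s)$, which proves (a). A nondeterministic algorithm can now guess the parameters in binary and simulate a run in exponential space. Savitch's theorem gives membership in (c).

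\medskip\emph{Lower bounds.} Let $M_0=1$ and $M_{i+1}=M_i(M_i+1)$, so that $M_h\geq2^{2^{h-1}}$. It is EXPSPACE-hard to decide, given $h$ in unary and a three-counter machine, whether the machine halts with its counters never exceeding $M_h$~\cite{FMR}. We simulate such a machine, building counters level by level in the manner of Lipton~\cite{Lipton}.

The thresholds are $\ell_0,\dots,\ell_h$ and $m_0,\dots,m_{h-1}$. The initial formula requires
\[
\ell_0\geq1,\qquad\ell_i=m_i+\ell_{i+1}\quad(i<h).
\]
Write $P=\ell_0$. The instruction $\take(q,q',\ell)$ transfers any number of processes, but at least $\ell$, from $q$ to $q'$. It takes two rounds. First, each process in $q$ stays or moves to an empty buffer state. Then the buffer is tested against $\ell$ and emptied into $q'$.

A \emph{register} consists of four local states $q_0,q_1,q_0',q_1'$ containing $P$ processes in all, initially in $q_0$. A register of level $i$ has value $j\in\{0,\dots,M_i\}$ if $z_{q_1}=jP/M_i$ and $z_{q_0}=P-z_{q_1}$. It is reset by moving $q_1$ into $q_0$. The values $0$ and $M_i$ are tested by $z_{q_0}\geq\ell_0$ and $z_{q_1}\geq\ell_0$. Registers of level $0$ also serve as Boolean flags, set and cleared by moving all their processes.

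By induction on $i$, we enforce $\ell_i=P/M_i$ and implement exact increments and decrements at level $i$. These block if the result would be out of range. At level $0$ they are $\take(q_0,q_1,\ell_0)$ and $\take(q_1,q_0,\ell_0)$. Suppose that level $i$ is available.

\emph{Loops.} To execute a body exactly $M_i$ times, reset a register of level $i$, repeatedly increment it and execute the body, and exit by testing for the value $M_i$. One more execution of the body gives $M_i+1$ iterations. Nesting these two loops, on two dedicated registers, gives $M_{i+1}$ iterations.

\emph{Calibration.} On a reset register of level $i+1$, execute $\take(q_0,q_1,m_i)$ exactly $M_i+1$ times, and reset. Then execute $\take(q_0,q_1,\ell_{i+1})$ exactly $M_{i+1}$ times, and reset. This can be completed if and only if
\[
m_i\leq\frac{P}{M_i+1}\qquad\text{and}\qquad\ell_{i+1}\leq\frac{P}{M_{i+1}}.
\]
The left sides add up to $\ell_i$, and the right sides add up to $P/M_i=\ell_i$. So both inequalities must be equalities, and in particular $\ell_{i+1}=P/M_{i+1}$.

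\emph{Increments at level $i+1$.} Run a loop of $M_{i+1}$ iterations. In the first, distinguished by a flag, execute $\take(q_0,q_1',\ell_{i+1})$. In each later one, execute either $\take(q_0,q_0',\ell_{i+1})$ or $\take(q_1,q_1',\ell_{i+1})$. Finally move $q_0'$ into $q_0$ and $q_1'$ into $q_1$. The loop removes $M_{i+1}$ batches, each of at least $P/M_{i+1}$ processes, from the $P$ processes in $q_0$ and $q_1$. So every batch has exactly that size, and the value increases by exactly one. Such an execution exists whenever the value is below $M_{i+1}$. Decrements are symmetric.

The specification performs the $h$ calibrations in order and then simulates the machine on three registers of level $h$. The error is the halting control value. Each increment and decrement procedure is written once, and a flag for each call site records the return address. Procedures call only procedures of lower level, so there is no recursion, and the specification has polynomial size.

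The values $P=M_h$, $\ell_i=P/M_i$ and $m_i=P/(M_i+1)$ are integers and pass all calibrations. Hence the specification is unsafe exactly when the machine halts within the bound. This proves hardness in (c).

For (b), take a machine that halts at once. The last calibration needs at least $M_h$ rounds. It also forces $P/M_h$ to be a positive integer, so $\N\geq P\geq M_h$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For narrow guards, the reachability fixpoint of a counter simulation can be eliminated, just as the array quantifiers can. The strategy of~\cite{GP17} then becomes a decision procedure, and it also computes the weakest resilience condition. Among monotone Presburger guards, with nonemptiness tests available, narrowness is necessary for such a guarantee.

The results have limits. Local states are finite. A parametric threshold on a sum of counters is wide in general; such sums arise, for example, when several local states send the same message. Guards that are not monotone are covered only through emptiness tests and traps. The negative half of Theorem~\ref{thm:main} concerns all specifications over a guard, and it uses the global control and the freedom to choose the initial formula. A particular algorithm with wide guards may still have a small diameter. Finally, our worst-case bound does not account for the very small diameters observed in practice, and we have no implementation.

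We close with a comparison to earlier work.

Paper~\cite{SKWZ} is the closest. The use of diameters for synchronous threshold systems, the iterative test in Corollary~\ref{cor:decide}, and the splitting of runs in Corollary~\ref{cor:trap} come from there. We show that the test terminates for every system with narrow guards, and that trapped guards can be added with no restriction on cycles. Papers~\cite{MSB,BW} give cutoffs and syntactic characterizations for particular languages of consensus algorithms in the Heard-Of model. They handle unbounded value domains and timestamps, which we do not. They fix the shape of the algorithm and use fractional thresholds, whereas we allow any process automaton and independent threshold parameters.

Papers~\cite{BEJSV,BGR,EJ} treat more expressive round-based or synchronizing models, for which verification is undecidable or only semi-decision procedures are given in general. In~\cite{EJ}, decidability is recovered by bounding the number of synchronous steps. We bound the number of rounds that are needed, although runs may be arbitrarily long.

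Paper~\cite{RWE} proves a shortening theorem for immediate observation Petri nets. There a process moves on observing one other process, and there is no global control. Theorem~\ref{thm:diam} is a result of this kind for quorums of arbitrary parametric sizes.

Reading the cuts of a layered network with an automaton is an idea of Colcombet, Fijalkow and Ohlmann~\cite{CFO}; see also~\cite{GMT}. They maximize flows under given upper capacities. We have lower bounds instead, and need a bound on the length of words that is uniform in their values. The separation of scales in Lemma~\ref{lem:trunc} is in the spirit of Rackoff's coverability bound~\cite{Rackoff} and of the weight reduction of Frank and Tardos~\cite{FT}.

\end{document}
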